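# Identifying Contexts without Identifying Graphs: A Short Proof for Fine-Grained Causal Dynamics Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained causal dynamics models divide the state-action space into subgroups and assign a causal graph to each. The main theorem of Hwang et al. (2024) states that maximizing a sparsity-regularized likelihood recovers the contexts that determine the causal structure. Its proof first identifies the graph on every subgroup, through a Kullback–Leibler (KL) projection and a case analysis. In this work, we show that this stage can be removed. The key idea is to compare, at each point, the true graph of its context with the true graph of its subgroup. The second contains the first, and optimality prevents it from having more edges on average, so the two agree. This proves the theorem in a few lines, under the original assumptions and for the whole original range of the penalty. We also shorten the proofs of the accompanying results on graphs. Finally, we show that the theorem's uniform gap assumption is very restrictive, and that the same comparison gives asymptotic recovery without it.

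## 1 Introduction

A causal dynamics model for reinforcement learning predicts each state variable from its causes alone (Wang et al., 2022). Those causes may change with the situation. A gripper determines the motion of a cup while holding it, and has no effect on the cup from across the table. A model that exploits this must learn both the relevant contexts and the graph that applies in each.

Hwang et al. (2024) formulate this task as the maximization of one score over decompositions of the state-action space and graphs on their subgroups. Their analysis ends in the *identifiability of contexts* (their Thm. 2): given enough subgroups, every true context is almost surely a union of subgroups of any maximizer. The proof passes through five lemmas, a corollary, a theorem and a proposition. Most of this work shows that each learned graph is correct on its subgroup.

The conclusion, however, does not mention the learned graphs. In this work, we prove it without determining them. It is enough that no graph scores *better* than the true graph on a subgroup, which follows from the hypotheses in one line. The harder fact, that every other graph scores *strictly worse*, is never needed.

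The paper makes three contributions.

- We prove the identifiability of contexts directly. The only fact about KL divergence that we use is its nonnegativity.
- We recover the two results on graph identifiability, with a short limiting argument in place of the KL projection.
- We examine the uniform gap assumption of the theorem and prove an asymptotic version without it. The main proof is independent of this part.

## 2 Preliminaries

We recall the setting and then discuss earlier arguments. Assumptions 1–5, Thms. 1–2 and Prop. 1 are numbered as in Hwang et al. (2024).

### 2.1 Background

**Factored dynamics.** Let $X=(S,A)\in\mathcal X$ consist of $N$ state variables and $M$ action variables, and let $Y=S'$ be the next state. Each variable, discrete or continuous, takes values in a Borel subset of a Euclidean space. The transition density factorizes as $p(y\mid x)=\prod_j p_j(y_j\mid x)$, and we identify densities that define the same law. We write $p(\mathcal E)=\Pr(X\in\mathcal E)$. A *context* is a measurable set with $p(\mathcal E)>0$. For a fixed $K$, a *decomposition* is a partition of $\mathcal X$ into $K$ contexts, which are called *subgroups*.

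**Local causal graphs.** A graph $\mathcal G$ is a set of edges $(i,j)$, each from $X_i$ to $Y_j$. Thus $|\mathcal G|\le d:=N(N+M)$. Let $Pa^{\mathcal G}(j)$ denote the parents of $Y_j$ in $\mathcal G$.

**Definition 1.** A graph $\mathcal G$ is *valid* on a context $\mathcal E$ if, after a null set is removed from $\mathcal E$, the following holds for every $j$: $p_j(\cdot\mid x)=p_j(\cdot\mid x')$ whenever $x,x'\in\mathcal E$ agree on $Pa^{\mathcal G}(j)$.

Validity is the local independence of Hwang et al. (2024), written for all $j$ at once. By definition, it passes from a context to any smaller one.

**Assumption 1.** The underlying causal model is Markov, faithful and causally sufficient.

**Assumption 2** (Local faithfulness). On every context $\mathcal E$, one valid graph $\mathcal G_{\mathcal E}$ is contained in all valid graphs.

The graph $\mathcal G_{\mathcal E}$ is the *local causal graph* (LCG) on $\mathcal E$. Assumption 1 gives its edges a causal meaning and plays no further role. A context $\mathcal D$ is *canonical* if $\mathcal G_{\mathcal F}=\mathcal G_{\mathcal D}$ for every context $\mathcal F\subseteq\mathcal D$.

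### 2.2 Related Work

**Score-based identifiability.** Brouillard et al. (2020) analyze a regularized likelihood by writing score differences as a KL divergence plus a small edge penalty. Hwang et al. (2024) adapt this technique to subgroups, together with a projection lemma showing that a missing edge causes a positive divergence. We keep the rewriting of the score and dispense with the lemma.

**Identifying contexts.** Context-specific independence goes back to Boutilier et al. (1996). Hwang et al. (2023) introduce canonical decompositions and compare them on their overlaps. Hwang et al. (2024) finish their proof by counting edges on such overlaps, and our edge count is a pointwise form of theirs.

Related principles appear in later work under other hypotheses. Song et al. (2024) identify latent domains for a model that fits the data, assuming that its expected edge count is at most the true one. Zhao et al. (2025) identify meta states, assuming that the graph learned from pooled data is the union of the contributing graphs. Rahmani and Frossard (2025) identify temporal regimes under Gaussian noise with equal variances. None of these statements covers Thm. 2, and the only earlier proof of it that we know is that of its authors.

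## 3 Identifiability of Fine-Grained Causal Dynamics

We begin by rewriting the score as a cost and bounding it from below (Sec. 3.1). Next we state the results on graphs (Sec. 3.2), whose proofs are in Appendix A. We then prove the main theorem without those results (Sec. 3.3) and compare the proof with the original (Sec. 3.4).

### 3.1 The Score as a Cost

For each graph $\mathcal G$, the model is a family of densities $\hat p_{\mathcal G,\phi}(y\mid x)=\prod_j\hat p_j(y_j\mid Pa^{\mathcal G}(j);\phi)$. Each subgroup has its own parameter $\phi_z$. With $Z$ the index of the subgroup containing $X$, the score is

$$
\mathcal S(\{\mathcal G_z,\mathcal E_z\})=\sup_{\phi_1,\dots,\phi_K}\mathbb E\big[\log\hat p_{\mathcal G_Z,\phi_Z}(Y\mid X)-\lambda|\mathcal G_Z|\big].\tag{1}
$$

**Assumption 3** (Capacity). For every subgroup $\mathcal E$ of any decomposition, some $\phi$ satisfies $\hat p_{\mathcal G_{\mathcal E},\phi}(\cdot\mid x)=p(\cdot\mid x)$ for almost every $x\in\mathcal E$.

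**Assumption 4** (Finite entropy). The number $\ell:=\mathbb E\log p(Y\mid X)$ is finite.

Define the error of a model at a point, and the error of a graph on a context, by

$$
k_{\mathcal G,\phi}(x)=D_{KL}\big(p(\cdot\mid x)\,\|\,\hat p_{\mathcal G,\phi}(\cdot\mid x)\big),\qquad
\delta(\mathcal G,\mathcal E)=\inf_\phi\mathbb E[k_{\mathcal G,\phi}(X)\mid X\in\mathcal E].
$$

Both lie in $[0,\infty]$. Subtracting Eq. (1) from $\ell$ and optimizing each $\phi_z$ separately gives the *cost*

$$
\mathcal C(\{\mathcal G_z,\mathcal E_z\}):=\ell-\mathcal S(\{\mathcal G_z,\mathcal E_z\})=\sum_z p(\mathcal E_z)\big(\delta(\mathcal G_z,\mathcal E_z)+\lambda|\mathcal G_z|\big).\tag{2}
$$

The *gap* of a subgroup is the least error of a graph with too few edges:

$$
\gamma(\mathcal E)=\min\{\delta(\mathcal G,\mathcal E):|\mathcal G|<|\mathcal G_{\mathcal E}|\},\qquad\min\emptyset=\infty .
$$

If $0<\lambda<\gamma(\mathcal E)/d$, then every graph $\mathcal G$ satisfies

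$$
\delta(\mathcal G,\mathcal E)+\lambda|\mathcal G|\ \ge\ \lambda|\mathcal G_{\mathcal E}|,\tag{3}
$$

because either $|\mathcal G|\ge|\mathcal G_{\mathcal E}|$, or else $\delta(\mathcal G,\mathcal E)\ge\gamma(\mathcal E)>\lambda d\ge\lambda|\mathcal G_{\mathcal E}|$. The LCG attains equality, since $\delta(\mathcal G_{\mathcal E},\mathcal E)=0$ by Assumption 3.

### 3.2 Identifiability of LCGs

**Theorem 1** (Identifiability of LCGs; Hwang et al., 2024). *Under Assumptions 1–4, fix a decomposition $\{\mathcal E_z\}$. Then $\min_z\gamma(\mathcal E_z)>0$, and for $0<\lambda<\min_z\gamma(\mathcal E_z)/d$, the unique graphs that maximize the score are $\mathcal G_z=\mathcal G_{\mathcal E_z}$.*

To optimize over decompositions as well, Hwang et al. assume that one threshold serves all of them. Their threshold for a decomposition is $\eta(\{\mathcal E_z\})=\min_z\gamma(\mathcal E_z)/(d+1)$, so their assumption $\inf\eta>0$ is exactly the following.

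**Assumption 5** (Uniform gap). The infimum $\gamma$ of $\gamma(\mathcal E)$ over all subgroups of all decompositions is positive.

They take $0<\lambda\le\gamma/(d+1)$. The range $0<\lambda<\gamma/d$ used below contains theirs.

**Proposition 1** (Hwang et al., 2024). *Under Assumptions 1–5, let $0<\lambda<\gamma/d$ and let $\{\mathcal G_z^*,\mathcal E_z^*\}$ maximize the score. Then (i) $\mathcal G_z^*=\mathcal G_{\mathcal E_z^*}$ for all $z$, and (ii) $\sum_zp(\mathcal E_z^*)|\mathcal G_z^*|\le\sum_zp(\mathcal E_z)|\mathcal G_{\mathcal E_z}|$ for every decomposition $\{\mathcal E_z\}$.*

### 3.3 Identifiability of Contexts

**Theorem 2** (Identifiability of contexts; Hwang et al., 2024). *Let $\mathcal D_1,\dots,\mathcal D_H$ partition $\mathcal X$ into canonical contexts with distinct LCGs, and let $K\ge H$. Under Assumptions 1–5, let $0<\lambda<\gamma/d$ and let $\{\mathcal G_z^*,\mathcal E_z^*\}$ maximize the score. Then, for every $m$,*

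$$
\mathcal D_m=\bigcup_{z\in I_m}\mathcal E_z^*\quad\text{almost surely},\qquad\text{where } I_m=\{z:\mathcal G_{\mathcal E_z^*}=\mathcal G_{\mathcal D_m}\}.
$$

*Proof.* Attach two true graphs to each point: let $\Gamma(x)=\mathcal G_{\mathcal D_m}$ for $x\in\mathcal D_m$, and $\Gamma^*(x)=\mathcal G_{\mathcal E_z^*}$ for $x\in\mathcal E_z^*$.

*Containment.* If $\mathcal F=\mathcal D_m\cap\mathcal E_z^*$ has positive probability, then $\mathcal G_{\mathcal E_z^*}$ is valid on $\mathcal F$, so it contains $\mathcal G_{\mathcal F}=\mathcal G_{\mathcal D_m}$. Hence $\Gamma\subseteq\Gamma^*$ almost surely.

*Edge count.* Take a decomposition in which each subgroup lies inside one $\mathcal D_m$. (At least $K$ of the sets $\mathcal D_m\cap\mathcal E_z^*$ have positive probability. Since $K\ge H$, we can merge sets within each $\mathcal D_m$ until exactly $K$ remain, none of them null.) Equipped with its LCGs, it has cost $\lambda\mathbb E|\Gamma|$, because each $\mathcal D_m$ is canonical. Eq. (3) and optimality therefore give

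$$
\lambda\,\mathbb E|\Gamma^*|\ \le\ \mathcal C(\{\mathcal G_z^*,\mathcal E_z^*\})\ \le\ \lambda\,\mathbb E|\Gamma|.\tag{4}
$$

Together, the two steps force $\Gamma^*=\Gamma$ almost surely. The graphs $\mathcal G_{\mathcal D_m}$ are distinct, so $\mathcal D_m=\{\Gamma=\mathcal G_{\mathcal D_m}\}$. This set is almost surely $\{\Gamma^*=\mathcal G_{\mathcal D_m}\}=\bigcup_{z\in I_m}\mathcal E_z^*$. ∎

### 3.4 Analysis of the Proof

**Relationship to the original proof.** The table shows what becomes of each part of Appendix B of Hwang et al. (2024).

| Original step | In the proof above |
|---|---|
| Score identities (Lemmas 1–2, Corollary 1) | Eq. (2) |
| KL projection and positivity (Lemma 3) | Not needed |
| Uniqueness of the optimal graph, by cases (Thm. 1) | Not needed; the weak bound (3) suffices |
| Correctness and sparsity of the learned graphs (Prop. 1) | Not needed; Eq. (4) compares true graphs |
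| Restriction and monotonicity (Lemmas 4–5) | The containment step |
| Sum over overlaps, contradiction and two set differences | Equal functions have equal level sets |

The main saving comes from defining $\Gamma^*$ through $\mathcal G_{\mathcal E_z^*}$ rather than the learned graph $\mathcal G_z^*$. The projection lemma has two uses in the original. It shows that each gap is positive, which Assumption 5 already asserts. It also excludes a tie between the LCG and a wrong graph of the same size. Such a tie would leave Eq. (4) intact.

**Approximate maximizers.** If the score is only within $\varepsilon$ of its supremum, the right side of Eq. (4) increases by $\varepsilon$. A strict containment adds at least one edge, so $\Pr(\Gamma^*\ne\Gamma)\le\varepsilon/\lambda$.

**Null sets.** The original definition of local independence quantifies over every point of a context. The proof of Thm. 2 is word for word the same under that reading. Thm. 1 does require null sets to be discarded, since the score cannot detect them (Appendix B.1). If null subgroups are permitted, omit them from all sums, and in the edge count use $\{\mathcal D_m\}$ padded with empty sets.

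## 4 Discussions and Future Works

**Strength of the uniform gap.** Both proofs of Thm. 2 rely on Assumption 5, and it cannot simply be deleted. In Appendix B.1, the true contexts are suboptimal for every small $\lambda>0$. The assumption is also very restrictive.

**Proposition 2.** *Under Assumptions 1–4, let $\{\mathcal D_m\}$ be as in Thm. 2, with $K\ge H\ge2$. If $k_{\mathcal G,\phi}(x)<\infty$ for all $\mathcal G$, $\phi$ and $x$, then $\gamma=0$.*

For example, with two or more contexts, Assumption 5 fails when the true and modeled transitions are Gaussian. It can hold when some divergences are infinite (Appendix B.1).

**Recovery without a gap.** Containment and edge counting both survive in the limit of a vanishing penalty.

**Theorem 3** (Asymptotic identifiability). *Under Assumptions 1–4, let $\{\mathcal D_m\}$, $K$ and $\Gamma$ be as in Sec. 3.3. Let $\lambda_n\downarrow0$, and suppose the score of $\{\mathcal G_z^n,\mathcal E_z^n\}$ at penalty $\lambda_n$ is within $o(\lambda_n)$ of the supremum. Put $\Gamma_n(x)=\mathcal G_z^n$ for $x\in\mathcal E_z^n$. Then $\Pr(\Gamma_n\ne\Gamma)\to0$.*

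Thus the union of the subgroups with learned graph $\mathcal G_{\mathcal D_m}$ differs from $\mathcal D_m$ by a set of vanishing probability. Both results are proved in Appendix B.

**Finite samples.** All statements here concern the population score. We leave open how $\lambda$ should decrease with the sample size.

## 5 Conclusion

Contexts can be identified without first identifying the learned graphs. A subgroup needs every edge of each canonical context it overlaps, and an optimal decomposition cannot afford additional edges. These two facts prove the theorem of Hwang et al. (2024) in full, and their approximate forms give recovery when the uniform gap fails.

## A Appendix for Identifiability of LCGs

We use Pinsker's inequality, $\|f-g\|_1\le\sqrt{2D_{KL}(f\|g)}$ for probability densities $f$ and $g$ (Tsybakov, 2009, Lemma 2.5). Taking marginals does not increase $L^1$ distance, so the $j$-th factor $\hat p_j$ of $\hat p_{\mathcal G,\phi}$ satisfies

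$$
\|p_j(\cdot\mid x)-\hat p_j(\cdot\mid x)\|_1\le\sqrt{2k_{\mathcal G,\phi}(x)}.\tag{5}
$$

### A.1 Proof of Thm. 1

**Lemma 1.** *If $\delta(\mathcal G,\mathcal E)=0$, then $\mathcal G\supseteq\mathcal G_{\mathcal E}$.*

*Proof.* Choose $\phi_n$ with $\mathbb E[k_{\mathcal G,\phi_n}(X)\mid X\in\mathcal E]\le2^{-n}$. The sum $\sum_nk_{\mathcal G,\phi_n}$ is integrable on $\mathcal E$, so $k_{\mathcal G,\phi_n}(x)\to0$ for almost every $x\in\mathcal E$. At each such point, the $j$-th model factor converges to $p_j(\cdot\mid x)$ by Eq. (5). If two such points agree on $Pa^{\mathcal G}(j)$, their $j$-th factors coincide for every $n$, and hence so do the limits. Thus $\mathcal G$ is valid on $\mathcal E$, and Assumption 2 applies. ∎

*Proof of Thm. 1.* Each gap is positive by Lemma 1, since there are finitely many graphs. By Eqs. (2) and (3), the maximizers are exactly the choices that attain equality in Eq. (3) on every subgroup. That inequality is strict when $|\mathcal G|<|\mathcal G_{\mathcal E}|$. Equality therefore requires $|\mathcal G|=|\mathcal G_{\mathcal E}|$ and $\delta(\mathcal G,\mathcal E)=0$, and Lemma 1 gives $\mathcal G=\mathcal G_{\mathcal E}$. ∎

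### A.2 Proof of Prop. 1

The graphs of a joint maximizer are optimal for its own decomposition, so Thm. 1 gives (i). For (ii), Eq. (2), optimality and Assumption 3 give

$$
\lambda\sum_zp(\mathcal E_z^*)|\mathcal G_z^*|\le\mathcal C(\{\mathcal G_z^*,\mathcal E_z^*\})\le\mathcal C(\{\mathcal G_{\mathcal E_z},\mathcal E_z\})=\lambda\sum_zp(\mathcal E_z)|\mathcal G_{\mathcal E_z}|.\qquad∎
$$

## B Appendix for Discussions

### B.1 Examples

Take one state variable, no action, and $K=2$. Let $X$ be uniform on $[-1,1]$ and $Y\mid X=x\sim\mathcal N(\max(x,0),1)$. The models are Gaussian with unit variance. Their mean is an arbitrary constant without the edge, and an arbitrary measurable function of $x$ with it. Assumptions 1–4 hold, and $\mathcal D_1=[-1,0]$ and $\mathcal D_2=(0,1]$ are canonical with distinct LCGs.

**Exact recovery fails without a gap.** We have $\delta(\emptyset,\mathcal D_2)=\frac12\operatorname{Var}(X\mid X\in\mathcal D_2)=\frac1{24}$. For $0<\lambda\le\frac1{24}$, the decomposition $\{\mathcal D_1,\mathcal D_2\}$ therefore costs at least $\lambda/2$ with any graphs. Now let $t=\sqrt\lambda$. Use the edgeless model with mean zero on $[-1,t]$ and the true model on $(t,1]$. The cost is at most

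$$
\frac12\int_0^t\frac{x^2}{2}\,dx+\frac{\lambda(1-t)}2=\frac\lambda2-\frac5{12}\lambda^{3/2}<\frac\lambda2 .
$$

**Thm. 1 must ignore null sets.** Under the pointwise reading of Def. 1, the LCG on $[-1,0]\cup\{1\}$ contains the edge. The score prefers the empty graph on this subgroup for every $\lambda>0$.

**The gap can be positive.** Replace the transition on $\mathcal D_2$ by a Cauchy law centered at $x$, and add the true density to the model with the edge. The edgeless models then have infinite divergence throughout $\mathcal D_2$. Every subgroup whose LCG has the edge meets $\mathcal D_2$ with positive probability, so $\gamma=\infty$.

### B.2 Proof of Prop. 2

Relabel the contexts so that $\mathcal G_{\mathcal D_2}\not\subseteq\mathcal G_{\mathcal D_1}$. A point of positive probability has an empty LCG, so the canonical context $\mathcal D_2$ has no atoms. Hence, for every measurable $\mathcal F\subseteq\mathcal D_2$ with $p(\mathcal F)<p(\mathcal D_2)$, the complement of $\mathcal D_1\cup\mathcal F$ splits into $K-1$ contexts. Each such set $\mathcal D_1\cup\mathcal F$, including $\mathcal D_1$, is therefore a subgroup.

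Assumption 3 gives $\phi$ such that $k:=k_{\mathcal G_{\mathcal D_1},\phi}$ vanishes almost surely on $\mathcal D_1$. Since $k$ is finite, $\mathcal D_2\cap\{k\le c\}$ has positive probability for some $c<\infty$. Take $\mathcal F$ inside this set with arbitrarily small positive probability. The LCG on $\mathcal D_1\cup\mathcal F$ is valid on both parts. It thus contains $\mathcal G_{\mathcal D_1}\cup\mathcal G_{\mathcal D_2}$ and has more edges than $\mathcal G_{\mathcal D_1}$. Consequently,

$$
\gamma\le\delta(\mathcal G_{\mathcal D_1},\mathcal D_1\cup\mathcal F)\le c\,p(\mathcal F)/p(\mathcal D_1),
$$

which is arbitrarily small. ∎

### B.3 Proof of Thm. 3

*Edge count.* The comparison decomposition in Sec. 3.3 can be built from any decomposition, and it has cost $\lambda_n\mathbb E|\Gamma|$ without Assumption 5. For the $n$-th candidate, choose parameters within $\lambda_n^2$ of the infima in Eq. (2), and let $k_n(x)$ be the resulting divergence at $x$. Then

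$$
\mathbb Ek_n+\lambda_n\mathbb E|\Gamma_n|\le\lambda_n\big(\mathbb E|\Gamma|+o(1)\big).
$$

Hence $\mathbb Ek_n\to0$ and $\mathbb E|\Gamma_n|\le\mathbb E|\Gamma|+o(1)$. Since $|\Gamma_n\triangle\Gamma|=|\Gamma_n|-|\Gamma|+2|\Gamma\setminus\Gamma_n|$, it remains to show that $\mathbb E|\Gamma\setminus\Gamma_n|\to0$.

*Containment.* Fix $m$, $z$ and an edge $(i,j)\in\mathcal G_{\mathcal D_m}$. Let $B_n=\mathcal D_m\cap\mathcal E_z^n$ if $(i,j)\notin\mathcal G_z^n$, and $B_n=\emptyset$ otherwise. There are finitely many choices of $m,z,i,j$, so it suffices to prove $p(B_n)\to0$.

Obtain $X'$ from $X$ by redrawing $X_i$ from its conditional law given the other coordinates $X_{-i}$, as in conditional randomization tests (Candès et al., 2018). On Borel spaces, a conditional law can be sampled by a measurable function of the conditioning value and a uniform variable (Kallenberg, 2002, Thm. 6.3 and Lemma 3.22). We may thus write $X'=g(X_{-i},U)$, with $U$ uniform and independent of $X$. Put $\Delta=\|p_j(\cdot\mid X)-p_j(\cdot\mid X')\|_1$.

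For each $u$, the graph with every edge except $(i,j)$ is valid on

$$
\mathcal F_u=\{x\in\mathcal D_m:\ p_j(\cdot\mid x)=p_j(\cdot\mid g(x_{-i},u))\}
$$

if this set has positive probability. That would contradict $(i,j)\in\mathcal G_{\mathcal D_m}=\mathcal G_{\mathcal F_u}$, so $p(\mathcal F_u)=0$. By Fubini's theorem, $\Pr(X\in\mathcal D_m,\Delta=0)=0$. Therefore $\rho(t):=\Pr(X\in\mathcal D_m,\Delta\le2t)\to0$ as $t\downarrow0$.

Fix $t>0$ and let $A_n=B_n\cap\{k_n\le t^2/2\}$. If $X,X'\in A_n$, the $j$-th model factor is the same at both points, so $\Delta\le2t$ by Eq. (5). Given $X_{-i}$, the two points are independent and identically distributed. Jensen's inequality gives

$$
p(A_n)^2\le\mathbb E\big[\Pr(X\in A_n\mid X_{-i})^2\big]=\Pr(X,X'\in A_n)\le\rho(t).
$$

By Markov's inequality, $p(B_n)\le\sqrt{\rho(t)}+2\,\mathbb Ek_n/t^2$. Letting $n\to\infty$ and then $t\downarrow0$ completes the proof. ∎
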